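\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\si}{\sigma}
\newcommand{\ww}{\textup{w}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Complex}{\mathbb C}
\newcommand{\Bb}{\mathcal B}
\newcommand{\Ii}{\mathcal I}
\newcommand{\Tt}{\mathcal T}
\newcommand{\Ww}{\mathcal W}

\begin{document}

\title{On the Wilkinson distance and the best attainable conditioning
of polynomial eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to an absolute constant, how far from
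multiple eigenvalues a small complex perturbation can be guaranteed to
move a matrix polynomial. Perturbations of the coefficients are measured
in the spectral norm, with arbitrary nonnegative weights $w_0,\dots,w_m$
such that $w_0>0$. We prove that every $n\times n$ matrix polynomial of
degree $m$ ($mn\ge2$) with a nonsingular leading coefficient lies within
$\de$ of one whose distance to the polynomials with a multiple eigenvalue
is at least $\de/(20\sqrt{mn})$. For every choice of $m$, $n$ and the
weights, there is an example where no more than $3\de/\sqrt{mn}$ can be
attained. For matrices, we obtain the bound $\de/\sqrt{2n-2}$, which is
asymptotically optimal within a factor $\sqrt2$. These are existence
results. Moreover, for a polynomial with $mn\ge3$ distinct finite
eigenvalues, we give an explicit condition number whose reciprocal
determines this distance within a factor $20$.
\end{abstract}

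% -------------------------------------------------------
\section{Introduction}\label{introduction}

An eigenvalue problem is ill-posed when it has a multiple eigenvalue, and
its distance to such problems is known as the \textit{Wilkinson
distance}. Below this distance, the eigenvalues keep their identities and
the components of the pseudospectrum stay apart. Two questions arise
naturally. How large can the Wilkinson distance be made by a small change
of the data? And can it be read off from condition numbers?

In 1972, Wilkinson \cite{Wil72} showed that a matrix with an
ill-conditioned eigenvalue is close to a matrix with a multiple
eigenvalue. The converse fails, and the estimates based on eigenvalue gaps
and condition numbers leave a factor that grows with the dimension
\cite{Dem,Wil84}. Exact characterizations, in the form of nonconvex
optimization problems, were found by Malyshev \cite{Mal} and by Alam and
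Bora \cite{AB}; see also \cite{ABBO,BLP}. In 2009, Papathanasiou and
Psarrakos \cite{PP} extended Wilkinson's inequality to matrix polynomials
under weighted perturbations, and related the condition numbers to the
growth of pseudospectra. Their setting is the one adopted here.

The first question belongs to a more recent line of work, which began with
the approximate diagonalization of Davies \cite{Dav,BKMS} and is now called
\textit{pseudospectral shattering}. For an $n\times n$ matrix of norm at
most one, the estimates of Banks, Garza-Vargas, Kulkarni and Srivastava
\cite{BGKS} show that a Gaussian perturbation of size $\de$ produces, with
high probability, a Wilkinson distance of order at least $\de^5/n^7$.
Recently, Colbrook \cite{Col} reached the order $(\de/n)^{20/3}$ by a
deterministic algorithm. If only existence is required, one can use the
polynomial plank theorem of Glazyrin, Karasev and Polyanskii \cite{GKP},
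which continues work of Ball \cite{Ball} and Ortega-Moreno \cite{OM}. It
states that some point of the euclidean unit ball is at distance at least
$K^{-1/2}$ from the zeros of a given nonzero complex polynomial of degree
$K$. Applied to the discriminant, of degree $n(n-1)$, it yields the order
$\de/n$ in the Frobenius norm.

In this article, we find the optimal order, for matrices and for matrix
polynomials. Consider $n\times n$ matrix polynomials of degree $m$, with
$mn\ge2$, and complex perturbations with weights $w_0>0$ and
$w_1,\dots,w_m\ge0$. If the leading coefficient is nonsingular or $w_m>0$,
then a perturbation of size $\de$ suffices to reach the Wilkinson distance
$\de/(20\sqrt{mn})$ (Theorem~\ref{thm:main}). The bound involves neither
the norms of the coefficients nor the weights. For every $m$, $n$ and every
set of weights, it is optimal in the worst case up to an absolute constant
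(Theorem~\ref{thm:optimal}). We make no claim about the cost of computing
the perturbation.

The device of maximizing a polynomial against a weight function comes from
the plank theorems. Three further ingredients lead to the optimal order.
Only rank-one directions need to be tested, and along these the
discriminant has degree at most $2mn-2$. A determinantal barrier controls
the spectral norms of all the coefficients at once. Finally, the exponents
of this barrier can be chosen so that a single perturbation serves
eigenvalues of all moduli.

In the next section, we collect the definitions and some simple facts. In
Section~\ref{separation}, we reduce the separation of the pseudospectrum to
rank-one perturbations. Section~\ref{attainable} contains the main theorem
and its sharper form for matrices, and Section~\ref{optimality} contains the
extremal examples. In Section~\ref{condition}, we turn to the second
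question. For a polynomial with $mn\ge3$ distinct finite eigenvalues, we
construct from the eigenvalues and eigenvectors a condition number $\Gamma$
such that the Wilkinson distance lies between $1/(10\,\Gamma)$ and
$2/\Gamma$.

% -------------------------------------------------------
\section{Preliminaries on matrix polynomials}\label{definitions}

Throughout, we work with a matrix polynomial
\begin{equation}\label{eq:P}
  P(\la)\,=\,A_m\la^m+\cdots+A_1\la+A_0 ,
  \qquad A_j\in\Complex^{n\times n},
\end{equation}
and we assume that $N=mn\ge2$. The spectral norm is denoted by
$\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the smallest singular
value by $s_{\min}(\cdot)$.

\subsection{Eigenvalues and the discriminant}

If $\det P(\la)\not\equiv0$, then the \textit{eigenvalues} of $P(\la)$ are
the zeros of $\det P(\la)$, together with $\infty$ counted
$N-\deg\det P(\la)$ times. These $N$ points of the Riemann sphere depend
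continuously on the coefficients. We call $P(\la)$ \textit{well-posed} if
$\det P(\la)\not\equiv0$ and its $N$ eigenvalues are distinct, and
\textit{ill-posed} otherwise.

Let $D(P)$ be the discriminant of $\det P(\la)$, regarded as a binary form
of degree $N$. It is a homogeneous polynomial of degree $2N-2$ in the
coefficients of this form, and $D(P)\ne0$ if and only if $P(\la)$ is
well-posed. Suppose that $H(\la)$ has degree at most $m$, and rank at most
one for every $\la$. Then $\det(P(\la)+tH(\la))$ is affine in $t$, and hence
\begin{equation}\label{eq:degree}
  \deg_t D(P+tH)\,\le\,2N-2 .
\end{equation}
We will combine this with the following inequality. If $p$ is a scalar
polynomial of degree at most $K$, then the maximum principle for $p(t)/t^K$
gives
\begin{equation}\label{eq:growth}
  \max_{|t|=r}|p(t)|\,\ge\,(r/|s|)^K\,|p(s)| \qquad (0<r\le|s|).
\end{equation}

\subsection{Weighted perturbations and the Wilkinson distance}

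Fix nonnegative weights $\ww=\{w_0,\dots,w_m\}$ with $w_0>0$, and write
$w(\la)=\sum_jw_j\la^j$ and $\Ii=\{j:w_j>0\}$. As in \cite{PP,TH}, let
\[
  \Bb(P,\eps,\ww)\,=\,\Big\{P(\la)+\sum_{j=0}^m\De_j\la^j:\;
  \De_j\in\Complex^{n\times n},\ \|\De_j\|\le\eps\,w_j\Big\}.
\]
The \textit{Wilkinson distance} of $P(\la)$ is
\[
  \dist(P)\,=\,\inf\{\eps\ge0:\ \Bb(P,\eps,\ww)
  \mbox{ contains an ill-posed polynomial}\}.
\]
For $P(\la)=I\la-A$ and $\ww=\{1,0\}$, this is the spectral norm distance
from $A$ to the matrices with a multiple eigenvalue, which we denote by
$\dist(A)$. We always assume that
\begin{equation}\label{eq:standing}
  \det A_m\ne0\quad\mbox{or}\quad w_m>0 .
\end{equation}
This condition is inherited by all members of $\Bb(P,\eps,\ww)$.

\begin{lemma}\label{lem:nonzero}
The polynomial $D\big(P+\sum_{j\in\Ii}\De_j\la^j\big)$ in the entries of the
matrices $\De_j$ is not identically zero.
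\end{lemma}

\begin{proof}
By (\ref{eq:standing}), we may assume that $A_m$ is nonsingular. Let
$Q(\la)=P(\la)-\tau^mA_m\diag\{1,\dots,n\}$. As $\tau\to\infty$, the
polynomial $\tau^{-m}Q(\tau\la)$ tends to
$A_m(I\la^m-\diag\{1,\dots,n\})$, which is well-posed.
\end{proof}

\subsection{Pseudospectrum}

To include the point $\infty$, we represent $\xi_1/\xi_2$ by a unit vector
$\xi=(\xi_1,\xi_2)\in\Complex^2$, and set
\[
  \nu_j(\xi)=\xi_1^{\,j}\,\xi_2^{\,m-j},\qquad
  P[\xi]=\sum_{j=0}^m\nu_j(\xi)A_j,\qquad
  w[\xi]=\sum_{j=0}^m|\nu_j(\xi)|\,w_j .
\]
The notation $P[\xi]$ applies also to scalar polynomials of degree at most
$m$, other than the weight polynomial $w$. The
$\eps$-\textit{pseudospectrum} \cite{TH} is the compact subset of the
Riemann sphere
\[
  \si_\eps(P)\,=\,\{\xi_1/\xi_2:\ s_{\min}(P[\xi])\le\eps\,w[\xi]\}.
\]
It contains every point at which some member of $\Bb(P,\eps,\ww)$ is
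singular. By (\ref{eq:standing}), $w[\xi]>0$ on $\si_\eps(P)$. The next
observation is standard \cite{AB,BLP}.

\begin{lemma}\label{lem:count}
If $\si_\eps(P)$ is the union of $N$ pairwise disjoint compact sets, each
containing an eigenvalue of $P(\la)$, then $\dist(P)>\eps$.
\end{lemma}

\begin{proof}
The sphere is connected and $N\ge2$, so $\si_\eps(P)$ omits a point. Thus,
no member of $\Bb(P,\eps,\ww)$ has an identically zero determinant. Along
any segment in $\Bb(P,\eps,\ww)$ starting at $P(\la)$, each of the $N$ sets
keeps exactly one eigenvalue, by continuity. Hence, the compact set
$\Bb(P,\eps,\ww)$ does not meet the closed set $\{D=0\}$.
\end{proof}

% -------------------------------------------------------
\section{Separation of the pseudospectrum by rank-one perturbations}
\label{separation}

For matrices, the Wilkinson distance is realized by rank-one perturbations
\cite{AB,ABBO}. We need a more flexible statement for matrix polynomials. In
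it, the scalar factor of the perturbation may depend on the point and on the
vectors under examination.

\begin{proposition}\label{prop:sep}
Let $Q(\la)$ be a matrix polynomial satisfying (\ref{eq:standing}), and let
$\eps>0$. Suppose that to all unit vectors $\xi\in\Complex^2$ and
$u,v\in\Complex^n$ with $w[\xi]>0$ there corresponds a scalar polynomial
$q=q_{\xi,u,v}$ of degree at most $m$, depending continuously on
$(\xi,u,v)$, such that
\begin{itemize}
\item[(i)] $q[\xi]=w[\xi]$, and
\item[(ii)] $Q(\la)+t\,q(\la)uv^*$ is well-posed whenever $|t|\le\eps$.
\end{itemize}
Then $\dist(Q)>\eps$.
\end{proposition}

\begin{proof}
Let $\la_1,\dots,\la_N$ be the eigenvalues of $Q(\la)$. By (ii), they can be
continued from $t=0$ to $N$ continuous functions $z_i(\xi,u,v,t)$,
$|t|\le\eps$, whose values are the $N$ distinct eigenvalues of
$Q(\la)+t\,q_{\xi,u,v}(\la)uv^*$. Let $\Sigma$ be the set of unit vectors
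$\xi$ that represent points of $\si_\eps(Q)$, and consider the compact set
\[
  \Tt=\big\{(\xi,u,v,t):\ \xi\in\Sigma,\ \|u\|=\|v\|=1,\ |t|\le\eps,\
  \det(Q[\xi]+t\,w[\xi]\,uv^*)=0\big\}.
\]
By (i), every point of $\Tt$ satisfies $\xi_1/\xi_2=z_i(\xi,u,v,t)$ for
exactly one index $i$. This splits $\Tt$ into disjoint compact sets
$\Tt_1,\dots,\Tt_N$.

The fibre of $\Tt$ over any $\xi\in\Sigma$ is nonempty, by the singular
value decomposition of $Q[\xi]$. To see that it is connected, we distinguish
two cases.

\medskip\noindent
(a) If $Q[\xi]$ is singular, then the fibre contains the connected set of
all $(u,v,0)$. Since the determinant is affine in $t$, with any $(u,v,t)$ it
also contains $(u,v,\tau t)$ for $0\le\tau\le1$.

\medskip\noindent
(b) If $Q[\xi]$ is nonsingular, put $M=w[\xi]\,Q[\xi]^{-1}$. Then
$t=-1/(v^*Mu)$, and the fibre is homeomorphic to the set of pairs of unit
vectors with $|v^*Mu|\ge1/\eps$. Now a superlevel set of a hermitian form on
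the complex unit sphere is connected or empty. Indeed, in an orthonormal
eigenbasis, one can shift all the mass to a coordinate of the largest
eigenvalue without decreasing the form. The admissible vectors $v$ form such
a set, namely $\|M^*v\|\ge1/\eps$. For each of them, so do the admissible
vectors $u$. A compact space that maps continuously onto a connected space
with connected fibres is connected.

\medskip
Consequently, each fibre lies in a single $\Tt_i$, and the projections of
$\Tt_1,\dots,\Tt_N$ partition $\Sigma$ into compact sets. The circle of unit
vectors representing a given point is connected, so it lies in one of these
sets. We thus obtain a partition of $\si_\eps(Q)$ into $N$ compact sets.
Taking $t=0$, we see that the $i$th set contains $\la_i$, and
Lemma~\ref{lem:count} applies.
\end{proof}

% -------------------------------------------------------
\section{The Wilkinson distance attainable by a small perturbation}
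\label{attainable}

For $j\in\Ii$ and $r>0$, define
\[
  \pi_j(r)\,=\,\frac{w_jr^j}{w(r)}\qquad\mbox{and}\qquad
  c_j\,=\,\sup_{r>0}\pi_j(r)\in(0,1].
\]
The numbers $\pi_j(r)$ sum to one and extend continuously to $r=0$ and
$r=\infty$. They describe the share of each coefficient in a perturbation at
a point of modulus $r$. The numbers $c_j$ are the maximal likelihoods
familiar from universal coding \cite{Sht}. Their sum is not bounded
independently of $m$. Nevertheless, for each $r$, they are comparable to
$\pi_j(r)$ on the indices that carry most of the mass.

\begin{lemma}\label{lem:weights}
For every $r\in[0,\infty]$,
\[
  \sum_{j\in\Ii}\pi_j(r)\left(\frac{\pi_j(r)}{c_j}\right)^{1/4}
  \,\ge\,\frac45\,2^{-1/4}.
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that $0<r<\infty$. Fix $x\in(0,1)$. If
$\pi_j(r)<xc_j$, then $\pi_j(r)<x\,\pi_j(r')$ for some $r'\ne r$. Among the
indices for which one can take $r'>r$, let $j_0$ be the smallest, and fix a
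corresponding $r'$. The ratio $\pi_j(r')/\pi_j(r)$ increases with $j$, so
\[
  \sum_{j\ge j_0}\pi_j(r)\,\le\,x\sum_{j\ge j_0}\pi_j(r')\,\le\,x .
\]
The indices for which one can take $r'<r$ are treated in the same way,
starting from the largest. Hence, the indices with $\pi_j(r)/c_j<x$ have
total mass at most $2x$. The sum in the statement is therefore at least
$\int_0^{2^{-1/4}}(1-2y^4)\,dy=\frac45\,2^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $E\in\Complex^{n\times n}$ with $\|E\|<1$, let $u,v$ be unit vectors,
and set $a=v^*(I-E^*E)^{-1}v\ge1$ and $b=u^*(I-EE^*)^{-1}u\ge1$.
\begin{itemize}
\item[(i)] If $F=E(I+(\tau-1)vv^*)$, then
\[
  \det(I-F^*F)\,=\,\det(I-E^*E)\,\big(1+(1-|\tau|^2)(a-1)\big).
\]
The same holds for $F=(I+(\tau-1)uu^*)E$, with $b$ in place of $a$.
\item[(ii)] There is a scalar $\gamma$ with $|\gamma|^2\le ab$ such that,
for all $t\in\Complex$, the matrix $F=E+tuv^*$ satisfies
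\[
  \det(I-F^*F)\,=\,\det(I-E^*E)\,\big(|1-t\gamma|^2-|t|^2ab\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $\det(I-F^*F)=\det(I-FF^*)$. For (i), we have
$I-FF^*=I-EE^*+(1-|\tau|^2)Evv^*E^*$ and
$E^*(I-EE^*)^{-1}E=(I-E^*E)^{-1}-I$, which give the first formula. The second
follows by taking adjoints. For (ii), let
\[
  G=\begin{bmatrix}I&E\\E^*&I\end{bmatrix},\qquad
  W=\begin{bmatrix}u&0\\0&v\end{bmatrix},\qquad
  T=\begin{bmatrix}0&t\\\bar t&0\end{bmatrix}.
\]
Then $G$ is positive definite, $\det G=\det(I-E^*E)$, and
$W^*G^{-1}W=\left[\begin{smallmatrix}b&-\bar\gamma\\-\gamma&a
\end{smallmatrix}\right]$ for some $\gamma$. The latter matrix is positive
definite, so $|\gamma|^2\le ab$. Finally,
$\det(I-F^*F)=\det(G+WTW^*)=\det G\cdot\det(I_2+TW^*G^{-1}W)$.
\end{proof}

We can now prove the main result. The damping of coefficients that are close
to the boundary, in the second step, is in the spirit of Nazarov's solution
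of the coefficient problem \cite{Naz}.

\begin{theorem}\label{thm:main}
Let $P(\la)$ be a matrix polynomial as in (\ref{eq:P}) with $mn\ge2$. Let
$\ww$ be any set of nonnegative weights with $w_0>0$, and suppose that
$\det A_m\ne0$ or $w_m>0$. Then for every $\de>0$, there is a
$Q(\la)\in\Bb(P,\de,\ww)$ with a nonsingular leading coefficient such that
\[
  \dist(Q)\,>\,\frac{\de}{20\sqrt{mn}} .
\]
\end{theorem}

\begin{proof}
All sums and products run over $j\in\Ii$. On the compact set of tuples
$E=(E_j)_{j\in\Ii}$ with $\|E_j\|\le1$, consider the continuous function
\[
  \Phi(E)\,=\,\Big|D\Big(P+\de\sum_jw_jE_j\la^j\Big)\Big|\;
  \prod_j\det(I-E_j^*E_j)^{Nc_j}.
\]
Fix a point $E$ of global maximum, and set
$Q(\la)=P(\la)+\de\sum_jw_jE_j\la^j$. By Lemma~\ref{lem:nonzero},
$\Phi(E)>0$. Thus, $Q(\la)$ is well-posed and $\|E_j\|<1$ for all $j$. For
unit vectors $u,v$, let $a_j,b_j,\gamma_j$ be the quantities of
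Lemma~\ref{lem:det} for $E_j$, and put $\beta_j=\sqrt{a_jb_j}\ge1$.

\medskip\noindent
\textit{Step 1: the coefficients stay away from the boundary on average.}
For $|\tau|\le1$, replace every $E_j$ by the contraction
$E_j(I+(\tau-1)vv^*)$. This changes $Q(\la)$ by $\tau-1$ times a matrix
polynomial of the form $x(\la)v^*$. By (\ref{eq:degree}), the resulting
discriminant is a polynomial in $\tau$ of degree at most $2N-2$. By
(\ref{eq:growth}), its modulus is at least $r^{2N-2}|D(Q)|$ at some point of
the circle $|\tau|=r<1$. The maximality of $E$ and Lemma~\ref{lem:det}(i)
imply
\[
  r^{2N-2}\prod_j\big(1+(1-r^2)(a_j-1)\big)^{Nc_j}\,\le\,1 .
\]
Taking logarithms, dividing by $1-r^2$ and letting $r\to1$, we get
$N\sum_jc_j(a_j-1)\le N-1$. The same argument, with multiplication on the
left, applies to the $b_j$. Since $\beta_j\le(a_j+b_j)/2$, it follows that
\begin{equation}\label{eq:mass}
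  \sum_jc_j(\beta_j-1)\,\le\,1
  \qquad\mbox{for all unit vectors }u,v .
\end{equation}

\medskip\noindent
\textit{Step 2: choice of the test directions.}
Let $\xi,u,v$ be unit vectors with $w[\xi]>0$. Write
$\pi_j=\pi_j(|\xi_1/\xi_2|)=w_j|\nu_j(\xi)|/w[\xi]$ and
$\rho_j=\pi_j/c_j\le1$, and define
\[
  \omega_j\,=\,\overline{\sgn\nu_j(\xi)}\;\frac{\sqrt{\rho_j}}{\beta_j},
  \qquad
  \tilde q(\la)\,=\,\sum_jw_j\,\omega_j\,\la^j ,
\]
where $\sgn z=z/|z|$ and $\sgn0=0$. Since $\rho_j$ vanishes wherever
$\nu_j(\xi)$ does, $\tilde q$ depends continuously on $(\xi,u,v)$. Moreover,
$\tilde q[\xi]=\theta\,w[\xi]$, where
$\theta=\sum_j\pi_j\sqrt{\rho_j}/\beta_j$. From (\ref{eq:mass}) and
$\pi_j\le c_j$, we have $\sum_j\pi_j\beta_j\le2$. The Cauchy--Schwarz
inequality and Lemma~\ref{lem:weights} then yield
\begin{equation}\label{eq:theta}
  \theta\,\ge\,\frac{\big(\sum_j\pi_j\rho_j^{1/4}\big)^2}{\sum_j\pi_j\beta_j}
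  \,\ge\,\frac{8}{25\sqrt2}\,>\,\frac15 .
\end{equation}

\medskip\noindent
\textit{Step 3: the discriminant has no small zeros in these directions.}
Let $E_j(t)=E_j+t\,\omega_juv^*$. The corresponding matrix polynomial is
$Q_t(\la)=Q(\la)+t\de\,\tilde q(\la)uv^*$. We have
$|\omega_j|^2a_jb_j=\rho_j\le1$ and $|\omega_j\gamma_j|\le1$. For $|t|<1/2$,
Lemma~\ref{lem:det}(ii) gives
\[
  \frac{\det(I-E_j(t)^*E_j(t))}{\det(I-E_j^*E_j)}
  \,=\,|1-t\omega_j\gamma_j|^2\,(1-x_j),
\]
where
\[
  0\,\le\,x_j\,=\,\frac{|t|^2\rho_j}{|1-t\omega_j\gamma_j|^2}
  \,\le\,\frac{|t|^2\rho_j}{(1-|t|)^2}\,<\,1 .
\]
These determinants do not vanish on the disc $|t|<1/2$, so $\|E_j(t)\|<1$
there by continuity. The function
\[
  g(t)\,=\,\frac{D(Q_t)}{D(Q)}\,\prod_j(1-t\omega_j\gamma_j)^{2Nc_j},
\]
with principal powers, is holomorphic in this disc. It has the same zeros as
$D(Q_t)$, and $g(0)=1$. The maximality of $E$ means that
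$|g(t)|\prod_j(1-x_j)^{Nc_j}\le1$. On the circle $|t|=r<1/2$, we have
\[
  -\log(1-x_j)\,\le\,\frac{x_j}{1-x_j}\,\le\,\frac{\rho_j\,r^2}{1-2r}.
\]
Since $\sum_jc_j\rho_j=1$, it follows that $\log|g(t)|\le Nr^2/(1-2r)$ on
this circle. Choose $r=1/(3\sqrt N)<1/4$, so that the last bound is at most
$2/9$. By Jensen's formula, any zero $t_0$ of $g$ satisfies
$|t_0|\ge re^{-2/9}>1/(4\sqrt N)$. Hence, $Q_t(\la)$ is well-posed whenever
$|t|\le1/(4\sqrt N)$.

\medskip
Now set $q_{\xi,u,v}=\tilde q/\theta$. By Step 3 and (\ref{eq:theta}), the
hypotheses of Proposition~\ref{prop:sep} hold with $\eps=\de/(20\sqrt N)$,
and so $\dist(Q)>\eps$. If the leading coefficient of $Q(\la)$ is singular,
then $w_m>0$. An arbitrarily small change of $E_m$ makes this coefficient
nonsingular, and preserves the strict inequalities $\|E_m\|<1$ and
$\dist(Q)>\eps$.
\end{proof}

When only the constant coefficient is perturbed, a Gaussian weight gives a
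better constant. The one-variable argument below is that of \cite{GKP,OM}.
The gain comes from (\ref{eq:degree}) and Proposition~\ref{prop:sep}.

\begin{theorem}\label{thm:constant}
Let $P(\la)$ be a matrix polynomial as in (\ref{eq:P}) with $\det A_m\ne0$
and $mn\ge2$, and let $\ww=\{1,0,\dots,0\}$. For every $\de>0$, there is an
$E\in\Complex^{n\times n}$ such that $\|E\|\le\de$ and
$\dist(P+E)\ge\de/\sqrt{2mn-2}$.
\end{theorem}

\begin{proof}
Put $\alpha=(N-1)/\de^2$, and let $E$ maximize
$|D(P+E)|\,e^{-\alpha\|E\|_F^2}$ over $\Complex^{n\times n}$. The maximum is
positive by Lemma~\ref{lem:nonzero}. For unit vectors $u,v$, set $c=u^*Ev$
and $p(s)=D(P+E+(s-c)uv^*)$. Then $\deg p\le2N-2$. Since
$\|E+(s-c)uv^*\|_F^2=\|E\|_F^2-|c|^2+|s|^2$, the function
$|p(s)|e^{-\alpha|s|^2}$ attains its maximum at $s=c$.

The function $r^{2N-2}e^{-\alpha r^2}$ has its only maximum at $r=\de$. Thus,
$|c|>\de$ would contradict (\ref{eq:growth}) with $r=\de$ and $s=c$. As $u$
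and $v$ are arbitrary, $\|E\|\le\de$.

Suppose now that $p(s_0)=0$, and let
$g(t)=p(s_0+t)\,e^{-2\alpha\bar s_0t}$. Then $g(0)=0$, and
$|g(t)|e^{-\alpha|t|^2}$ attains its maximum at $t_0=c-s_0\ne0$. Let
$r_0=(2\alpha)^{-1/2}$. If $|t_0|<r_0$, then the Schwarz lemma gives
$\max_{|t|=r_0}|g(t)|\ge r_0|g(t_0)|/|t_0|$. This is impossible, because
$re^{-\alpha r^2}$ has its only maximum at $r_0$. Hence, $P+E+tuv^*$ is
well-posed for $|t|<r_0=\de/\sqrt{2N-2}$. It remains to apply
Proposition~\ref{prop:sep}, for each $\eps<r_0$, with the constant polynomial
$q=\overline{\sgn(\xi_2^m)}$.
\end{proof}

\begin{corollary}\label{cor:matrix}
For every $A\in\Complex^{n\times n}$ ($n\ge2$) and every $\de>0$, there is an
$E\in\Complex^{n\times n}$ with $\|E\|\le\de$ such that
\[
  \dist(A+E)\,\ge\,\frac{\de}{\sqrt{2n-2}} .
\]
In particular, any two eigenvalues of $A+E$ are at least $\de\sqrt{2/(n-1)}$
apart. On the other hand, every matrix $E$ with $\|E\|\le\de$ satisfies
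$\dist(E)\le\de/(\sqrt n-1)$.
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{thm:constant} for $I\la-A$. Moving two
diagonal entries of a Schur form to their midpoint shows that the eigenvalues
of a matrix with Wilkinson distance $d$ are at least $2d$ apart. If
$\|E\|\le\de$ and $d=\dist(E)$, then the $n$ open discs of radius $d$ about
the eigenvalues are disjoint and lie in a disc of radius $\de+d$. Comparing
areas, we get $\sqrt n\,d\le\de+d$.
\end{proof}

Thus, the example $A=0$ shows that the bound for matrices is asymptotically
optimal within a factor $\sqrt2$. As a simple illustration, take $n=2$ and
$A=0$. The function to be maximized is
$|\la_1-\la_2|^2e^{-\|E\|_F^2/\de^2}$, where $\la_1,\la_2$ are the
eigenvalues of $E$. It attains its maximum at
$E=\diag\{\de/\sqrt2,-\de/\sqrt2\}$, whose Wilkinson distance is exactly
$\de/\sqrt2$.

% -------------------------------------------------------
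\section{Optimality for every size, degree and set of weights}
\label{optimality}

In this section, we construct matrix polynomials on which, in the limit, a
single entry of the perturbation has any effect. We use the following theorem
of Thom \cite{Thom} (see also \cite{BCN}): any $N-1$ complex numbers are the
critical values of some scalar polynomial of degree $N$.

\begin{theorem}\label{thm:optimal}
Let $mn\ge2$, let $\ww$ be any set of nonnegative weights with $w_0>0$, and
let $\de>0$. Then there is a matrix polynomial $P(\la)$ as in (\ref{eq:P}),
with $\det A_m\ne0$, such that
\[
  \dist(Q)\,\le\,\frac{3\,\de}{\sqrt{mn}}
  \qquad\mbox{for all }Q(\la)\in\Bb(P,\de,\ww).
\]
\end{theorem}

\begin{proof}
Set $\rho=\de w_0$ and $k=\lfloor\sqrt{N-1}\rfloor$, and note that
$\sqrt N\le k+1\le2k$. Divide the square of side $2\rho$ centered at the
origin into $k^2\le N-1$ equal squares. Every point of the disc $|z|\le\rho$
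is within $\sqrt2\,\rho/k\le2\sqrt2\,\rho/\sqrt N$ of one of their centers.
Let $p$ be a scalar polynomial of degree $N$ that has all these centers among
its critical values. Fix a closed disc $K$ that contains the critical points
of $p$ in its interior.

For $\eta>0$, write $p(\la/\eta)=\sum_{l=1}^nr_l(\la)\la^{m(l-1)}$, where
$\deg r_l<m$ for $l<n$ and $\deg r_n=m$. For $M>0$, define
\[
  P(\la)\,=\,\begin{bmatrix}
   M\la^m&-M&&\\
   &\ddots&\ddots&\\
   &&M\la^m&-M\\
   r_1(\la)&\cdots&r_{n-1}(\la)&r_n(\la)
  \end{bmatrix}
\]
(only the last row is present when $n=1$). The leading coefficient is
diagonal and nonsingular, and the cofactors of the last row are
$M^{n-1}\la^{m(l-1)}$, $l=1,\dots,n$.

For $Q(\la)=P(\la)+\De(\la)\in\Bb(P,\de,\ww)$, write
\[
  M^{1-n}\det\big(Q(\eta\zeta)+t\,e_ne_1^T\big)\,=\,f_Q(\zeta)+t\,g_Q(\zeta).
\]
Let $M\to\infty$ with $\eta$ fixed. Uniformly in $\zeta\in K$ and in
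$\De(\la)$, we have $g_Q(\zeta)\to1$ and
\[
  f_Q(\zeta)\,\to\,p(\zeta)+
  \sum_{l=1}^n[\De(\eta\zeta)]_{nl}\,(\eta\zeta)^{m(l-1)} .
\]
As $\eta\to0$, the last sum tends to $[\De_0]_{n1}$, again uniformly. Choose
first $\eta$ small and then $M$ large. Then $f_Q/g_Q$ is as close as we wish
to $p+[\De_0]_{n1}$ on $K$, for all $Q(\la)$ at once. By Cauchy's estimates
and Rouch\'e's theorem, $f_Q/g_Q$ has a critical point near each critical
point of $p$.

Since $|[\De_0]_{n1}|\le\rho$, the function $p+[\De_0]_{n1}$ has a critical
value of modulus at most $2\sqrt2\,\rho/\sqrt N$. As $2\sqrt2<3$, we can
therefore arrange that $f_Q/g_Q$ always has a critical value $-t$ with
$|t|\le3\rho/\sqrt N$. Then $f_Q+tg_Q$ has a multiple zero. Consequently,
$Q(\la)+t\,e_ne_1^T$ is ill-posed, and
$\dist(Q)\le|t|/w_0\le3\de/\sqrt N$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:optimal} can be summarized as follows.
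For all $mn\ge2$, all admissible weights and all $\de>0$,
\[
  \frac{\de}{20\sqrt{mn}}\,\le\,
  \inf_{P}\;\max_{Q\in\Bb(P,\de,\ww)}\dist(Q)
  \,\le\,\frac{3\,\de}{\sqrt{mn}},
\]
where the infimum is taken over the $n\times n$ matrix polynomials of degree
$m$ with nonsingular leading coefficients.

% -------------------------------------------------------
\section{A condition number that determines the Wilkinson distance}
\label{condition}

Suppose now that $P(\la)$ is well-posed and $\det A_m\ne0$. Let
$\la_1,\dots,\la_N$ be its eigenvalues, with right eigenvectors $x_i$ and
left eigenvectors $y_i$, and define
\[
  R_i\,=\,\frac{x_iy_i^*}{y_i^*P'(\la_i)x_i}\qquad\mbox{and}\qquad
  S_i\,=\,\sum_{l\ne i}\frac{R_l}{\la_i-\la_l}.
\]
Then $P(z)^{-1}=\sum_iR_i/(z-\la_i)$, and $R_i,S_i$ are the first two Laurent
coefficients of $P(z)^{-1}$ at $\la_i$. The condition number of $\la_i$ is
$k(P,\la_i)=w(|\la_i|)\,\|R_i\|$ \cite{PP,Tis}. The \textit{reduced
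resolvent} $S_i$ governs the sensitivity of the eigenvector. To first order
and modulo multiples of $x_i$, a perturbation $\De(\la)$ changes $x_i$ by
$-S_i\De(\la_i)x_i$.

Let $\Ww$ be the set of scalar polynomials $\sum_jq_j\la^j$ with
$|q_j|\le w_j$, and define
\[
  \Gamma(P)\,=\,\max_{i\ne l}\;\max_{q\in\Ww}\,
  \left\|\,q(\la_i)\Big(S_i+\frac{R_i}{\la_l-\la_i}\Big)
  +q'(\la_i)R_i\,\right\| .
\]
For $\ww=\{1,0,\dots,0\}$, this is simply
$\max_{i\ne l}\|S_i+R_i/(\la_l-\la_i)\|$.

The upper bound below rests on the univalence of inverse branches, an idea
used by Smale \cite{Sma} for scalar polynomials. We need Bieberbach's
inequality \cite{Dur}: if $t+bt^2+\cdots$ is holomorphic and injective for
$|t|<d$, then $|b|\le2/d$.

\begin{theorem}\label{thm:gamma}
Let $P(\la)$ be a well-posed matrix polynomial as in (\ref{eq:P}), with
$\det A_m\ne0$ and $mn\ge3$. Then for any nonnegative weights with $w_0>0$,
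\[
  \frac{1}{10\,\Gamma(P)}\,\le\,\dist(P)\,\le\,\frac{2}{\Gamma(P)} .
\]
\end{theorem}

\begin{proof}
Write $d=\dist(P)$ and $\Gamma=\Gamma(P)$. For $q\in\Ww$ and unit vectors
$u,v$, consider the rational function $f(z)=q(z)\,v^*P(z)^{-1}u$, which is
finite at $\infty$. Let
\[
  L_i(z)\,=\,\frac{q(\la_i)\,v^*R_iu}{z-\la_i}
  +v^*\big(q(\la_i)S_i+q'(\la_i)R_i\big)u .
\]
Then $f-L_i$ is holomorphic at $\la_i$ and vanishes there. Moreover,
$\Gamma$ is the maximum of $|L_i(\la_l)|$ over all $q,u,v$ and $i\ne l$.
Since $L_i$ is injective whenever its residue is nonzero, and $N\ge3$, we
have $\Gamma>0$.

\medskip\noindent
\textit{The upper bound.} By density, we may assume that $f$ has a nonzero
residue at every $\la_i$. Then $f$ has degree $N$, and each $L_i$ is a
M\"obius map. We have
\[
  \det(P(z)-t\,q(z)uv^*)\,=\,(1-tf(z))\det P(z),
\]
so the eigenvalues of $P(\la)-t\,q(\la)uv^*$ are the solutions of
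$1/f(z)=t$ on the sphere. They are distinct for $|t|<d$. Hence, $1/f$ has $N$
inverse branches $z_i(t)$ on the disc $|t|<d$, with $z_i(0)=\la_i$. These
branches are injective and have disjoint images. The function
$h(t)=L_i(z_i(t))$ is injective, omits the value $b=L_i(\la_l)$ for
$l\ne i$, and satisfies $h(t)=1/t+O(t)$. Thus, $1/(h(t)-b)=t+bt^2+\cdots$ is
holomorphic and injective for $|t|<d$. It follows that $|b|\le2/d$, and so
$\Gamma\le2/d$.

\medskip\noindent
\textit{The lower bound.} Fix $i$. Consider the smallest closed disc that
contains the points $1/(\la_l-\la_i)$, $l\ne i$. Denote its center by $o_i$
and its radius by $\varrho_i$, which is positive because $N\ge3$. Define a
M\"obius coordinate $\zeta_i$ by
\[
  \frac1{\zeta_i(z)}\,=\,\frac{1}{\varrho_i}
  \Big(\frac1{z-\la_i}-o_i\Big).
\]
Then $\zeta_i(\la_i)=0$ and $|\zeta_i(\la_l)|\ge1$ for $l\ne i$. We can write
$L_i=\alpha/\zeta_i+\beta$. The center of a smallest enclosing disc is a
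convex combination of the given points on its boundary. Hence, $0$ is a
convex combination of those numbers $1/\zeta_i(\la_l)$ that have modulus one.
Averaging the inequalities $|L_i(\la_l)|^2\le\Gamma^2$ with the same
coefficients, we get $|\alpha|^2+|\beta|^2\le\Gamma^2$. Therefore,
\begin{equation}\label{eq:Lbound}
  |L_i|\,\le\,\Gamma\sqrt{1+|\zeta_i|^{-2}} .
\end{equation}

Next, let $B_i(s)=\{z:|\zeta_i(z)|<s\}$. We claim that
\begin{equation}\label{eq:disjoint}
  B_i(1/2)\cap B_l(1/5)\,=\,\emptyset\qquad(i\ne l).
\end{equation}
Choose a M\"obius coordinate $y$ that takes the values $0$, $\infty$ and $1$
at $\la_i$, $\la_l$ and a third eigenvalue, respectively. Then
$1/\zeta_i=A+B/y$ with $|A|\le1$ and $|A+B|\le1$, so that
$|1/\zeta_i|\le1+2/|y|$. Similarly, $|1/\zeta_l|\le1+2|y|$. Thus, $|y|<2$ on
$B_i(1/2)$ and $|y|>2$ on $B_l(1/5)$, which proves the claim.

Let $K$ be the complement of $\bigcup_lB_l(1/5)$ in the sphere, and let
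$\mu=\max_K|f|$. The function $f$ has no poles on $K$, so this maximum is
attained on one of the circles $|\zeta_i|=1/5$. By (\ref{eq:disjoint}), the
circle $|\zeta_i|=1/2$ lies in $K$. By (\ref{eq:Lbound}), we have
$|f-L_i|\le\mu+\sqrt5\,\Gamma$ on it. Since $f-L_i$ is holomorphic for
$|\zeta_i|<1$ and vanishes at $\zeta_i=0$, the Schwarz lemma and
(\ref{eq:Lbound}) give
\[
  \mu\,\le\,\sqrt{26}\,\Gamma+\tfrac25\big(\mu+\sqrt5\,\Gamma\big).
\]
Hence, $\mu\le9.99\,\Gamma$. Maximizing over $q$, $u$ and $v$, we find that
$w[\xi]\,\|P[\xi]^{-1}\|<10\,\Gamma$ at every point of $K$. For
$\eps=1/(10\,\Gamma)$, the pseudospectrum $\si_\eps(P)$ is therefore covered
by the $N$ disjoint open discs $B_l(1/5)$. Its intersections with these discs
are compact, and Lemma~\ref{lem:count} completes the proof.
\end{proof}

If the leading coefficient is not perturbed, then the two terms in
$\Gamma(P)$ can be separated. We state this for matrices.

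\begin{corollary}\label{cor:split}
Let $A\in\Complex^{n\times n}$ ($n\ge3$) have distinct eigenvalues $\la_i$,
with condition numbers $\kappa_i=\|R_i\|$, reduced resolvents $S_i$ and gaps
$g_i=\min_{l\ne i}|\la_l-\la_i|$. Then $\|S_i\|\le2/\dist(A)$ and
$\kappa_i/g_i\le4/\dist(A)$ for every $i$, and
\[
  \frac1{10}\,\le\,\dist(A)\,\max_i\Big(\frac{\kappa_i}{g_i}+\|S_i\|\Big)
  \,\le\,6 .
\]
\end{corollary}

\begin{proof}
Here $f(\infty)=0$, so the branches $z_i(t)$ in the previous proof also omit
$\infty$. Hence, $|L_i(\infty)|\le2/\dist(A)$, which gives the bound on
$\|S_i\|$. The rest follows from Theorem~\ref{thm:gamma} and the triangle
inequality.
\end{proof}

The reduced resolvents cannot be left out. For example, let $n=2k\ge4$,
$\Lambda=\diag\{2,-2,4,-4,\dots,2^k,-2^k\}$, $e=[\,1\;\cdots\;1\,]^T$ and
$a=\Lambda e$, so that $a^Te=0$. Consider the matrix
\[
  A\,=\,(I+M\,ea^T)\,\Lambda\,(I-M\,ea^T).
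\]
As $M\to\infty$, we have $R_i=-M^2\la_i\,ea^T+O(M)$. Put
$C=M^2\|e\|\,\|a\|$. Then $\kappa_i/C\to|\la_i|\le2g_i$ for every $i$, while
at the eigenvalue $\la_1=2$,
\[
  \frac{\|S_1\|}{C}\,\to\,\frac12+\sum_{j=2}^k\frac{2\cdot4^j}{4^j-4}
  \,>\,n-2 .
\]
For large $M$, Corollary~\ref{cor:split} gives
$\dist(A)\le\frac{4}{n-2}\min_ig_i/\kappa_i$. Thus, the gaps and the
eigenvalue condition numbers alone can overestimate the Wilkinson distance by
a factor of order $n$.

Finally, Theorems~\ref{thm:main}, \ref{thm:optimal} and \ref{thm:gamma}
together give the worst-case order of the best condition number attainable
within distance $\de$.

\begin{corollary}
Let $mn\ge3$, $w_0>0$ and $\de>0$. For every $P(\la)$ as in (\ref{eq:P}) that
satisfies (\ref{eq:standing}), the set $\Bb(P,\de,\ww)$ contains a well-posed
$Q(\la)$ with a nonsingular leading coefficient such that
\[
  \Gamma(Q)\,\le\,\frac{40\sqrt{mn}}{\de}.
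\]
For the polynomial $P(\la)$ of Theorem~\ref{thm:optimal}, every well-posed
$Q(\la)\in\Bb(P,\de,\ww)$ with a nonsingular leading coefficient satisfies
$\Gamma(Q)\ge\sqrt{mn}/(30\,\de)$.
\end{corollary}

% -------------------------------------------------------
\end{document}
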